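# Small Steps, Long Memory: The Price of Width for Lipschitz Networks Trained by Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sung et al. (2025) keep a multilayer perceptron (MLP) Lipschitz by giving gradient descent (GD) a finite budget of movement. When the initial spectral norms are bounded, their generalization bound is free of the width $p$, but it decays only like $N^{-1/d}$ for $N$ samples in dimension $d$. We ask whether a bounded budget can remove the dependence on width and dimension together, as it does for two layers. It cannot for three. With budget $\rho$, the generalization gap is always $O((1+\rho\sqrt p)/\sqrt N)$. Conversely, $d+3$ steps of full-batch GD with a constant learning rate, from a data-independent initialization of bounded norm, can produce a gap of order $\rho\,p^{1/2-12/d}/\sqrt N$. In our construction, GD writes a Reed–Muller encoding of the sample into the first-layer biases, and the network decodes it with small spectral norms. In particular, the two-layer sample complexity theorem of Daniely and Granot has no three-layer analogue.

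## 1 Introduction

A network that moves little during training is expected to generalize (Bartlett et al., 2017; Nagarajan and Kolter, 2019). Sung et al. (2025) enforce small movement through the learning rate (LR). Their *GD LR Decay Conditions* cap the sum of the lengths of all per-sample updates, which bounds the Lipschitz constant of the trained network by some $\Lambda$. A transport argument then gives a generalization bound of order $\Lambda N^{-1/d}$, in which the width enters only through the initial spectral norms.

This argument appears wasteful. It treats the trained network as an arbitrary $\Lambda$-Lipschitz function, although the network lies in a Euclidean ball of bounded radius around a point chosen before the data were seen. For linear predictors, that fact alone gives the rate $N^{-1/2}$. The same holds for two-layer networks, up to logarithms (Daniely and Granot, 2024). This leads to the following question:

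> *Does a bounded LR budget guarantee generalization at a rate free of both width and input dimension?* (Q)

The answer is **negative** as soon as there are two hidden layers.

**Informal Theorem 1.1.** *Consider three-layer ReLU MLPs of width $p\le N$, initialized independently of the data with bounded spectral norms and trained with budget $\rho\le1$. With high probability, the generalization gap is $O((1+\rho\sqrt p)/\sqrt N)$. In each dimension $d\ge17$, some such network trained with a constant LR has gap*
$$\Omega\big(\rho\,p^{1/2-12/d}/\sqrt N\big)$$
*with probability at least $0.99$.*

At $p=N$, the lower bound is $\rho N^{-12/d}$. Thus, among bounds that use only the initial norms and the budget, the exponent $1/d$ is correct up to a constant factor.

**Our Contribution.** Theorem 3.3 gives the upper bound, with no logarithmic loss in the width. Theorem 3.4 shows that a fixed three-layer network with spectral norms at most one can shatter nearly as many points as it has neurons, by slightly moving only its first-layer biases. Our main result, Theorem 3.6, shows that ordinary GD on all parameters can find those biases. It therefore limits algorithm-dependent bounds as well as uniform ones.

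The lower bounds use a designed initialization. We make no claim about i.i.d. random weights.

### 1.1 Related Work

**Bounds Based on the Distance from Initialization.** The bounds of Bartlett et al. (2017) and Neyshabur et al. (2018) carry a factor $\sqrt p$ when expressed through spectral and Frobenius norms. Up to logarithms, the former already gives the rate in Theorem 3.3. The factor disappears if the weights themselves have bounded Frobenius norm (Neyshabur et al., 2015; Golowich et al., 2018; arXiv:2612.08890). Around a nonzero initialization, it has been removed for certain smooth activations (Daniely and Granot, 2019; Magen and Shamir, 2023) and for two layers (Daniely and Granot, 2024).

Vardi et al. (2022) show that width matters when only spectral norms are bounded. The lower bounds closest to ours are those of Daniely and Granot (2024) and Magen and Shamir (2023). They keep the Frobenius distance bounded, but use a specially built multivariate nonlinearity. We know of no earlier lower bound polynomial in the width for a coordinatewise activation with input norms, spectral norms and Frobenius distance all bounded.

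**Computing with Gradient Descent.** Suitably initialized networks can emulate algorithms during training (Abbe and Sandon, 2020; Welper, 2020; Abbe et al., 2021). In convex optimization, Amir et al. (2021) use an early step to record the sample and later steps to overfit it. We borrow both ideas. Our difficulty is that each of the many recorded bits must visibly change the output, although the displacement and all spectral norms are bounded.

**Locally Decodable Codes.** We overcome this with the classical decoding of Reed–Muller codes along lines (Beaver and Feigenbaum, 1990; Yekhanin, 2012). Briët et al. (2019) connected such codes to a failure of concentration for smooth functions. Our new ingredient is a decoder with two hidden layers and small spectral norms.

### 1.2 Paper Outline

Section 2 fixes notation and training dynamics. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in Appendix A.

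## 2 Preliminaries

### 2.1 Notation

We write $[k]=\{1,\dots,k\}$ and $z_+=\max\{z,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_*$ denotes the nuclear norm. Positive constants $c,C$ are absolute unless they carry subscripts.

### 2.2 Background

**Multilayer Perceptrons.** An $M$-layer MLP is
$$f_\theta=A^{[M]}\circ\sigma\circ\cdots\circ\sigma\circ A^{[1]},\qquad A^{[m]}(z)=W^{[m]}z+b^{[m]},$$
where $W^{[m]}\in\mathbb R^{d_m\times d_{m-1}}$, $d_0=d$ and $d_M=1$. Its *width* is $p=\max_m d_m$, and its *blocks* are the $W^{[m]}$ and $b^{[m]}$. Unless stated otherwise, $\sigma$ is the coordinatewise ReLU, and backpropagation may use any value $\sigma'(0)\in[0,1]$. A neuron is *on* or *off* at an input if its pre-activation there is positive or negative, respectively.

**Code Parameters.** For a prime $q\ge5$ and $1\le d\le q$, put
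$$h=\lfloor (q-2)/d\rfloor+1,\qquad \mathcal A=[h]^d,\qquad K=h^d,\qquad x_a=\frac{a}{h\sqrt d}\quad(a\in\mathcal A\cup\{0\}).\tag{1}$$
Then $\|x_a\|\le1$, $\;hd\le 2q$, and $(q/2d)^d\le K<q^d$.

### 2.3 Training Objectives and Dynamics

As in Sung et al. (2025), training uses the squared loss and evaluation uses the Huber loss. The latter is $\ell(\hat y,y)=\frac12|\hat y-y|^2$ if $|\hat y-y|\le1$, and $|\hat y-y|-\frac12$ otherwise. Given a sample $(X_n,Y_n)_{n=1}^N$, each block $B$ is updated by
$$B_t=B_{t-1}-\frac{2\alpha^B_t}{N}\sum_{n=1}^N\big(f_{\theta_{t-1}}(X_n)-Y_n\big)\nabla_Bf_{\theta_{t-1}}(X_n),\qquad\alpha_t^B\ge0.$$
The *generalization gap* is
$$\operatorname{gap}(\theta)=\mathbb E\,\ell(f_\theta(X),Y)-\frac1N\sum_{n=1}^N\ell(f_\theta(X_n),Y_n),$$
where the expectation is over a fresh pair $(X,Y)$.

## 3 Main Results

**Setting 3.1.** The sample is i.i.d., with $\|X\|\le1$ and $|Y|\le2$. The initialization $\theta_0$ does not depend on the sample, and each of its blocks has norm at most $2$.

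**Definition 3.2 (LR Budget).** A run of GD has *budget* $\rho$ if, for every block $B$,
$$\sum_{t\ge1}\frac{2\alpha^B_t}{N}\sum_{n=1}^N\big|f_{\theta_{t-1}}(X_n)-Y_n\big|\,\big\|\nabla_Bf_{\theta_{t-1}}(X_n)\big\|\le\rho.\tag{2}$$

The GD LR Decay Conditions of Sung et al. (2025) say that the $t$-th term of (2) is at most $2C_Bg(t)/N$. Here $C_B$ is a free parameter and $g$ is the derivative of a bounded rate function. Their Lipschitz bound follows by summing over $t$. In Setting 3.1, budget $\rho$ gives $\operatorname{Lip}(f_{\theta_t})\le(2+\rho)^M$.

### 3.1 What an LR Budget Guarantees

Per-sample gradients have rank at most one, so (2) also controls the displacement in nuclear norm. This gives the following bound.

**Theorem 3.3 (Upper Bound).** *In Setting 3.1, let $\rho,\delta\in(0,1]$. With probability at least $1-\delta$, every iterate of every run with budget $\rho$ satisfies*
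$$|\operatorname{gap}(\theta_t)|\le C_M\,\frac{\rho\sqrt p+\sqrt{\log(4/\delta)}}{\sqrt N}.$$
*The LRs may depend arbitrarily on the sample.*

For $M=2$, the width can be replaced by $d$, because $\|W^{[1]}\|_F\le3\sqrt d$ and the bound of Neyshabur et al. (2015) applies. One more layer changes the picture.

### 3.2 Three Layers Store Almost One Bit per Neuron

**Theorem 3.4 (Shattering Near Initialization).** *Let $q,d,K$ be as in (1), and let $0<\tau\le1/(60q^2)$. There is a three-layer ReLU MLP of width $4q^{d+2}$, all of whose blocks have norm at most $1$, with the following property. For every $A\subseteq\mathcal A$, adding a suitable vector of norm at most $\tau$ to $b^{[1]}$ gives a network $f$ with*
$$f(x_a)=\frac{\tau}{256\,q^6}\,\mathbf 1_A(a)\qquad\text{for all }a\in\mathcal A.$$

Thus $K\ge(q/2d)^d$ points are shattered with margin of order $q^{-8}$. After appending a constant coordinate to the input, the change of bias becomes a rank-one change of $W^{[1]}$ with the same Frobenius norm.

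If exponential width is allowed, a simpler construction achieves a constant margin.

**Example 3.5 (No Size-Independent Bound).** Identify each hidden layer with $L^2$ of the uniform measure on pairs $(\varepsilon,z)\in\{\pm1\}^d\times\{\pm1\}^d$, and write $\chi_A=\prod_{a\in A}z_a$ for $A\subseteq[d]$. Let $W^{[1]}x=\varepsilon\cdot x$. Let $W^{[2]}$ project orthogonally onto the span of $\{\varepsilon_a\chi_B:a\in B\subseteq[d]\}$, and let $W^{[3]}$ take the mean. All three maps have norm one.

With the unit bias $b^{[1]}=\chi_A$ and no other biases, the basis vector $e_a$ produces the first hidden layer
$$(\varepsilon_a+\chi_A)_+=\tfrac12(1+\varepsilon_a)(1+\chi_A).$$
Its projection is $\frac12\varepsilon_a\chi_A\mathbf 1_A(a)$, so the output is $\frac14\mathbf 1_A(a)$. Arbitrarily many points are therefore shattered with margin $1/8$.

### 3.3 Gradient Descent Attains the Bound

**Theorem 3.6 (Overfitting with a Constant LR).** *There are absolute constants $c_0,c,C>0$ such that the following holds. Let $q,d,K$ be as in (1), with $(10q)^{12}\le K\le N$, and let $\rho\in(0,1]$. There are a data distribution and a three-layer ReLU MLP of width at most $Cq^{d+8}$, with a deterministic initialization, satisfying Setting 3.1 and having the following property.*

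*Run GD on all parameters for $T=d+3$ steps with the constant LR $\tau=c_0\rho/q^2$. Then every term of (2) is at most $\rho/T$, and with probability at least $0.99$,*
$$\operatorname{gap}(\theta_T)\ge\frac{c\,\rho}{q^8}\sqrt{\frac KN}.$$
*The same holds with ReLU replaced by a sufficiently fine smooth mollification.*

This run satisfies the GD LR Decay Conditions with the hybrid rate function of Sung et al. (2025), taking $g=1$ up to time $T$ and $C_B=N\rho/(2T)$. The mollified activation, which depends on the parameters of the theorem, meets their differentiability requirement.

**Corollary 3.7 (The Width Exponent Is $1/2$).** *Fix $d\ge17$. For all sufficiently large $p$, all $N\ge p$ and all $\rho\in(0,1]$, Theorem 3.6 provides a network of width at most $p$ for which, with probability at least $0.99$,*
$$\operatorname{gap}(\theta_{d+3})\ge c_d\,\frac{\rho\,p^{\frac12-\frac{12}{d+8}}}{\sqrt N}.$$
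*Consequently, the factor $\sqrt p$ in Theorem 3.3 cannot be replaced by $p^{1/2-\varepsilon}$ for any $\varepsilon>0$, even if the constant may depend on $d$.*

**Example 3.8 (An Inverse Polylogarithmic Gap).** Fix $\varepsilon\in(0,1)$. Take $d=\lfloor q^\varepsilon\rfloor$, $N=K$ and $\rho=1$, and let $q\to\infty$. Then $\log N=(1-\varepsilon+o(1))\,d\log q$, so eventually $q\le(\log N)^{1/\varepsilon}$. Theorem 3.6 gives
$$d\le\log N,\qquad p\le N^{\frac1{1-\varepsilon}+o(1)},\qquad\operatorname{gap}(\theta_T)\ge c\,(\log N)^{-8/\varepsilon}.$$
On the same data, every two-layer network with the same norms and budget has gap $O(\sqrt{\log N/N})$ with high probability.

## 4 Conclusion and Future Work

A bounded LR budget keeps a network Lipschitz and close to its initialization. With three layers, this does not stop GD from storing nearly one bit about the sample per neuron. The worst-case number of samples needed for generalization is therefore nearly linear in the width.

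Three questions remain open here. Our initialization is structured and finely tuned, so a better bound for random initialization must use more than its spectral norms. Our proof needs a sharp bend in the activation and does not cover a fixed smooth function such as $\tanh$. Finally, we have not optimized the constant $12$ in Corollary 3.7.

## References

- E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.
- E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.
- I. Amir, T. Koren and R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.
- P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.
- D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. *STACS*, 1990.
- J. Briët, Z. Dvir and S. Gopi. Outlaw distributions and locally decodable codes. *Theory of Computing*, 2019.
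- A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. *NeurIPS*, 2019.
- A. Daniely and E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. *ALT*, 2024.
- N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
- R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. *NeurIPS*, 2023.
- V. Nagarajan and J. Z. Kolter. Generalization in deep networks: the role of distance from initialization. arXiv:1901.01672, 2019.
- B. Neyshabur, S. Bhojanapalli and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*, 2018.
- B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
- K. Sung, K. Khalil, N. Forman, S. Samu and A. Kratsios. Step by step: adaptive gradient descent for training $L$-Lipschitz neural networks. arXiv:2502.03792, 2025.
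- G. Vardi, O. Shamir and N. Srebro. The sample complexity of one-hidden-layer neural networks. *NeurIPS*, 2022.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- G. Welper. Universality of gradient descent neural network training. arXiv:2007.13664, 2020.
- S. Yekhanin. Locally decodable codes. *Foundations and Trends in Theoretical Computer Science*, 2012.
- *A sample complexity bound for deep neural networks with Frobenius and operator norm constraints.* arXiv:2612.08890, 2026.

## A Proofs

### A.1 Proof of Theorem 3.3

Condition on $\theta_0$. The matrix $\nabla_{W^{[m]}}f_\theta(x)$ is an outer product, so its nuclear and spectral norms agree. By (2), all iterates lie in the set $\mathcal B$ of parameters with
$$\|W^{[m]}-W_0^{[m]}\|_*\le\rho,\qquad\|b^{[m]}-b_0^{[m]}\|\le\rho\qquad(m\in[M]).$$

Let $\operatorname{dist}(\theta,\theta')$ be the largest norm of a block of $\theta-\theta'$. On $\mathcal B$ all blocks have norm at most $3$. Changing one block at a time gives $|f_\theta(x)-f_{\theta'}(x)|\le C_M\operatorname{dist}(\theta,\theta')$ for $\|x\|\le1$. Since $\ell$ is $1$-Lipschitz, Hoeffding's inequality shows that $\operatorname{gap}(\theta)-\operatorname{gap}(\theta')$ has sub-Gaussian norm at most $C_M\operatorname{dist}(\theta,\theta')/\sqrt N$.

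Let $0<\varepsilon\le1$. By truncating its singular value decomposition, a matrix of nuclear norm at most $1$ is within spectral distance $\varepsilon$ of a sum $\sum_{i\le1/\varepsilon}v_iw_i^\top$ with $\|v_i\|,\|w_i\|\le1$. Rounding these vectors to $\varepsilon^2$-nets of the unit balls costs at most $2\varepsilon$ more. Each net has at most $(3/\varepsilon^2)^p$ points. Hence the covering numbers of $\mathcal B$ satisfy
$$\log\mathcal N(\mathcal B,\operatorname{dist},\rho\varepsilon)\le CMp\,\varepsilon^{-1}\log(3/\varepsilon).$$

Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) now gives, with probability at least $1-2e^{-u^2}$,
$$\sup_{\theta\in\mathcal B}|\operatorname{gap}(\theta)-\operatorname{gap}(\theta_0)|\le\frac{C_M}{\sqrt N}\Big(\int_0^\rho\sqrt{\log\mathcal N(\mathcal B,\operatorname{dist},r)}\,dr+u\rho\Big)\le\frac{C_M'\,\rho(\sqrt p+u)}{\sqrt N}.$$
Take $u^2=\log(4/\delta)$, and bound $\operatorname{gap}(\theta_0)$ by Hoeffding's inequality with failure probability $\delta/2$. ∎

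### A.2 Proof of Theorem 3.4

Put $Q=q^d$. For $a\in\mathcal A$, consider the Lagrange polynomial on $\mathbb F_q^d$,
$$L_a(z)=\prod_{i=1}^d\prod_{b\in[h]\setminus\{a_i\}}\frac{z_i-b}{a_i-b}.$$
It has degree $d(h-1)\le q-2$, and we read its values as integers in $\{0,\dots,q-1\}$.

Let $\operatorname{cas}(j)=\cos(2\pi j/q)+\sin(2\pi j/q)$. The Hartley matrix $H=(Q^{-1/2}\operatorname{cas}(\xi\cdot z))_{\xi,z\in\mathbb F_q^d}$ is symmetric and orthogonal. Given $A\subseteq\mathcal A$ and $r\colon\mathbb F_q^d\to\{0,\dots,q-1\}$, define
$$\begin{gathered}
S(z)=r(z)+\sum_{a\in A}L_a(z),\qquad U(z)=\big(S(z)\bmod q\big)-r(z),\\
\varphi_\xi(j)=Q^{-1/2}\sum_zU(z)\operatorname{cas}(\xi\cdot z-j).
\end{gathered}$$
A change of variables gives
$$\big(H\,U(a+\cdot)\big)(\xi)=\varphi_\xi(\xi\cdot a).\tag{3}$$
So each coefficient of the shifted codeword depends on $a$ through a single linear form. This is what will let the first layer perform the shift.

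Call the pair $(A,r)$ *flat* if $|\varphi_\xi(j)|\le q^2$ for all $\xi$ and $j$. The function $r$ is a standard subtractive dither, used to make the pair flat.

**Lemma A.1 (A Flat Reed–Muller Encoding).** *Fix $A\subseteq\mathcal A$.*

1. *For all $r$, all $a\in\mathcal A$ and all $w\in\mathbb F_q^d$, the integer $\Sigma_w(a)=\sum_{t\in\mathbb F_q\setminus\{0\}}U(a+tw)$ satisfies $|\Sigma_w(a)|\le(q-1)^2$ and $\Sigma_w(a)\equiv-\mathbf 1_A(a)\pmod q$.*
2. *If $r$ is uniformly random, then $(A,r)$ is flat with probability at least $1-10^{-6}$.*

*Proof.* We have $|U|\le q-1$. Modulo $q$, the function $U$ is a polynomial of degree at most $q-2$ that equals $\mathbf 1_A$ on $\mathcal A$. Since $\sum_{t\in\mathbb F_q}t^k=0$ for $0\le k\le q-2$, the sum $\sum_{t\in\mathbb F_q}U(a+tw)$ vanishes modulo $q$. This proves the first claim.

For uniform $r$, the variables $U(z)$ are independent. They are centered, because $S(z)\bmod q$ and $r(z)$ are both uniform. Each takes at most two values, which differ by $q$. As $|\operatorname{cas}|\le\sqrt2$, Hoeffding's inequality gives $\mathbb P(|\varphi_\xi(j)|>q^2)\le2e^{-q^2}$. A union bound over $\xi$ and $j\bmod q$ gives failure probability at most $2q^{q+1}e^{-q^2}\le10^{-6}$. ∎

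Put $P=4q^2Q$ and $\gamma=\tau/(256q^6)$.

**Lemma A.2 (The Decoder).** *Let $0<\tau\le1/(60q^2)$. There is a three-layer ReLU MLP, independent of $(A,r)$, with $P$ first-layer "memory" neurons, $8qQ$ second-layer "decoding" neurons and zero output bias, satisfying the properties below. We write $b=b^{[1]}$, let $z_i(x)$ be the activation of memory neuron $i$, and let $F(x,u)$ be the output when $b$ is replaced by $b+\tau u/\sqrt P$.*

1. *$\|W^{[1]}\|,\|b\|\le2/5$, and the other blocks have norm at most $1$. In particular, $|F(x,u)-F(x,u')|\le\tau\|u-u'\|_\infty$.*
2. *At $u=0$, on the inputs (1), no memory pre-activation vanishes and all decoding neurons are off. Moreover, $z_i(0)=b_i>0$ and $z_i(x_a)\le b_i-10\tau/\sqrt P$ for $a\in\mathcal A$.*
3. *There is a fixed linear map $U\mapsto v\in\mathbb R^P$ such that, whenever $(A,r)$ is flat, $\|v\|_\infty\le1$ and $F(x_a,v_+)=\gamma\mathbf 1_A(a)$ for all $a\in\mathcal A$.*

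*Proof.* **First layer.** Represent frequencies by integer vectors $\xi\in[q]^d$, and put $J=2q^2$. For $a\in\mathcal A$, the integer $\xi\cdot a$ lies in $[J]$. Index the memory neurons by $(\xi,j,\pm)$ with $j\in[J]$, and give them the pre-activations
$$\lambda_1\big(j+\tfrac12-h\sqrt d\,\xi\cdot x\big),\qquad\lambda_1=\frac1{6q^2\sqrt P}\ge\frac{10\tau}{\sqrt P}.$$
Since $h\sqrt d\,\|\xi\|\le2q^2$, we have $\|W^{[1]}\|\le1/3$ and $\|b\|\le2/5$. At $x_a$, the pre-activation is $\lambda_1(j+\frac12-\xi\cdot a)$. This gives the claims about memory neurons in part 2.

Define
$$v_{\xi,j,\pm}=\pm\frac{\varphi_\xi(j)-\varphi_\xi(j+1)\mathbf 1_{\{j<J\}}}{2q^2}.$$
If $(A,r)$ is flat, then $\|v\|_\infty\le1$, so the bias shift with $u=v_+$ turns no memory neuron on or off. Let $z'$ be the resulting vector of activations at $x_a$.

The map $(Rz)_\xi=\frac1{2q}\sum_j(z_{\xi,j,+}-z_{\xi,j,-})$ has norm one. The unshifted activations cancel in pairs, and the remaining sum telescopes:
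$$(Rz')_\xi=\frac{\tau}{2q\sqrt P}\sum_{j\ge\xi\cdot a}v_{\xi,j,+}=\frac{\tau\,\varphi_\xi(\xi\cdot a)}{8q^4\sqrt Q}.$$
The map $(DV)(w)=q^{-1}\sum_{t\ne0}V(tw)$ is $q^{-1}$ times a sum of $q-1$ permutation matrices, so $\|D\|\le1$. By (3),
$$(DHRz')(w)=\frac{\tau\,\Sigma_w(a)}{8q^5\sqrt Q}.$$

**Second layer.** For an integer $k>0$, let
$$\psi_k(s)=(s-k+\tfrac12)_+-(s-k+\tfrac14)_+-(s-k-\tfrac14)_++(s-k-\tfrac12)_+,$$
and put $\psi_{-k}(s)=\psi_k(-s)$. On the integers, $\psi_k=\frac14\mathbf 1_{\{k\}}$. Sum these functions over the $2q$ values $k=jq-1$ with $-q<j\le q$, to obtain
$$\psi(s)=\sum_{e=1}^{8q}\epsilon_e(\epsilon_e's-t_e)_+,\qquad\epsilon_e,\epsilon_e'\in\{\pm1\},\quad\tfrac12\le t_e\le q^2.$$
By Lemma A.1, $\psi(\Sigma_w(a))=\frac14\mathbf 1_A(a)$ for every $w$.

Put $\lambda_2=\tau/(8q^5\sqrt{8qQ})$. Give decoding neuron $(w,e)$ the pre-activation
$$\epsilon'_e(8q)^{-1/2}(DHRz)(w)-\lambda_2t_e$$
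and the output weight $\epsilon_e(8qQ)^{-1/2}$. Then $\|W^{[2]}\|\le1$, $\|b^{[2]}\|\le\tau$ and $\|W^{[3]}\|=1$. At $u=0$ we have $Rz=0$, so all decoding neurons are off. Finally,
$$F(x_a,v_+)=\frac{\lambda_2}{\sqrt{8qQ}}\sum_w\psi(\Sigma_w(a))=\gamma\mathbf 1_A(a).\qquad∎$$

To prove Theorem 3.4, fix $A$ and use Lemma A.1 to choose $r$ with $(A,r)$ flat. The vector $\tau v_+/\sqrt P$ from Lemma A.2 has norm at most $\tau$ and gives the required outputs. ∎

### A.3 Proof of Theorem 3.6

Let $Y=2$ always. Let $X=0$ with probability $1/2$, and $X=x_a$ with probability $1/(2K)$ for each $a\in\mathcal A$. Write $N_a$ for the number of samples equal to $x_a$, including the case $a=0$. Define
$$\Delta_0=\frac{N_0}N-\frac12,\qquad\Delta_a=\frac{N_a}N-\frac1{2K},\qquad A=\{a\in\mathcal A:\Delta_a>0\},\qquad Z=\sum_{a\in A}\Delta_a.$$
We will make GD raise the output on the oversampled set $A$.

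**Lemma A.3 (A Typical Sample).** *There is a deterministic $r$ such that, with probability at least $0.99$,*
$$(A,r)\text{ is flat},\qquad Z\ge\tfrac1{22}\sqrt{K/N},\qquad|\Delta_0|\le2/\sqrt N.\tag{4}$$

*Proof.* By Lemma A.1 and Fubini's theorem, some $r$ makes the first condition fail with probability at most $10^{-6}$. The third fails with probability at most $2e^{-8}$, by Hoeffding's inequality.

For $a\in\mathcal A$, the centered binomial variable $N\Delta_a$ has variance $V\ge N/(4K)\ge1/4$ and fourth moment at most $V+3V^2\le7V^2$. Hölder's inequality gives $\mathbb E|N\Delta_a|\ge\sqrt{V/7}$. Hence
$$\mathbb EZ=\tfrac K2\,\mathbb E|\Delta_a|\ge\tfrac1{11}\sqrt{K/N}.$$
Changing one sample changes $Z=\max_{B\subseteq\mathcal A}\sum_{a\in B}\Delta_a$ by at most $1/N$. By the bounded differences inequality, the second condition fails with probability at most $e^{-K/242}$. ∎

Fix this $r$. Since $T\le2q$ and $\tau=c_0\rho/q^2$, a small absolute $c_0$ ensures $\tau\le1/(60q^2)$ and $T\tau\le1/8$. Put
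$$L=2^{13}q^6,\qquad\nu=4(1-2\tau)^{T-1}N_0/N.$$
Under (4) we have $N_0\ge N/3$, and so $1\le\nu\le4$.

The linear form $\iota(a)=\sum_ia_ih^{i-1}$ takes distinct integer values $0=\iota_0<\dots<\iota_K$ on $\{0\}\cup\mathcal A$. Define the cumulative counts
$$\beta^{(0)}_k=\sum_{\iota(a)\le\iota_k}N_a\qquad(0\le k\le K).$$
By a *threshold circuit* we mean a recursion $\beta^{(j)}_k=\mathbf 1\{\Phi^{(j)}_k(\beta^{(j-1)})>0\}$, where the $\Phi_k^{(j)}$ are linear forms that do not depend on the sample.

**Lemma A.4 (The Encoder).** *There is a threshold circuit with $T-1$ layers and $O(q^{d+8})$ gates, whose last layer is indexed by $[P]\times[L]$, such that under (4) the numbers*
$$u_i=\frac\nu L\sum_{l=1}^L\beta^{(T-1)}_{i,l}$$
*satisfy $0\le(v_i)_+-u_i\le8/L$.*

*Proof.* Affine forms are available, because $\beta_K^{(0)}=N$ and each layer can include a bit that always equals $1$. Any bit can also be copied to the next layer by a single gate.

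The first layer computes the bits $\mathbf 1_A(a)=\mathbf 1\{2KN_a>N\}$. It also computes $\mathbf 1\{LN_0>jN\}$ for $0\le j<L$, and these sum to $\lceil LN_0/N\rceil$. Each $S(z)$ is now an affine function of the bits, and so is
$$\hat\nu=4(1-2\tau)^{T-1}\lceil LN_0/N\rceil/L.$$
Note that $\nu\le\hat\nu\le\min\{4,\nu+4/L\}$.

We have $0\le S(z)\le(q-1)(K+1)<q^{d+1}$. The next $d$ layers copy all earlier bits and extract the base-$q$ digits of each $S(z)$ in positions $d,\dots,1$. For position $j$, subtract the higher digits already found and compare the remainder with $kq^j-\frac12$ for each $k\in[q-1]$. The resulting bits sum to the digit.

After these layers, $S(z)\bmod q$ is affine in the bits, and hence so are $U$ and $v$. The last layer sets
$$\beta^{(T-1)}_{i,l}=\mathbf 1\{v_i>\hat\nu l/L\}.$$
Let $n_i=\sum_l\beta_{i,l}^{(T-1)}$. Since $v_i\le1\le\hat\nu$, we have $0\le(v_i)_+-\hat\nu n_i/L\le4/L$. Replacing $\hat\nu$ by $\nu$ increases this difference by at most $4/L$.

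There are $d+2=T-1$ layers. The last has $PL=2^{15}q^{d+8}$ gates, and each other layer has at most $1+K+L+dq^{d+1}$. ∎

**The Initialization.** We enlarge the network of Lemma A.2 so that each GD step evaluates one layer of this circuit. The construction uses two small parameters $\kappa,\eta>0$. All weights not mentioned below start at zero and are trained like the others.

For $0\le j\le T-2$ and each coordinate $k$ of $\beta^{(j)}$, add a *register*: two first-layer neurons with identical initial parameters. Their pre-activation at $x_a$ is
$$\kappa\big(\iota_k+\tfrac12-\iota(a)\big)\quad\text{if }j=0,\qquad\qquad\kappa\big(\tfrac12-\iota(a)\big)\quad\text{if }j\ge1.$$
These are affine functions of the input. We call $j$ the *level* of the register. Every register is on at $x=0$, and registers of level $j\ge1$ are off at all other inputs in the support. Let $E_k^{(j)}(x)$ be the difference of the two activations, which is initially zero.

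Add the following second-layer neurons, which we call *gates*. Here $b_i$ denotes the initial bias of memory neuron $i$.

| Level | Index | Pre-activation | Output weight |
|---|---|---|---|
| $0$ | one gate | $\eta+\kappa\sum_kE_k^{(0)}$ | $\eta$ |
| $1\le j\le T-2$ | $k$ | $\kappa\Phi_k^{(j)}(E^{(j-1)})+\kappa E_k^{(j)}-\eta^{3/2}$ | $\eta$ |
| $T-1$ | $(i,l)$ | $\kappa\Phi_{i,l}^{(T-1)}(E^{(T-2)})+L^{-1/2}(z_i-b_i)-\eta^{3/2}$ | $(PL)^{-1/2}$ |

The width is $O(q^{d+8})$. At $\kappa=\eta=0$, every block has norm at most $\sqrt2$, so Setting 3.1 holds for small $\kappa$ and $\eta$.

While all blocks have norm at most $3$, each term of (2) is at most $C\tau$, which is at most $\rho/T$ for small $c_0$. By induction, the norms do stay at most $3$ for $T$ steps. This proves the budget claim for every sample.

**Lemma A.5 (GD Evaluates the Circuit).** *Fix $\kappa$ and a sample with $N_0\ge1$. As $\eta\to0$, the following hold at $\theta_t$ for $0\le t\le T-1$. Implied constants may depend on everything except $\eta$.*

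1. *The decoding neurons and the gates of level at least $t$ retain their initial incoming weights, biases and output weights.*
2. *The output bias is $2-2(1-2\tau)^t+O(\eta^2)$. Every other parameter has moved by $O(\eta)$.*
3. *The incoming weights and biases of the memory neurons, and of the registers of level at least $t$, have moved by $O(\eta^2)$.*
4. *If $t\ge1$, then $E^{(t-1)}(0)=\eta\,\omega_t\beta^{(t-1)}+O(\eta^2)$ for a scalar $\omega_t>0$ independent of $\eta$.*
5. *The decoding neurons and the gates of level greater than $t$ are off on the whole support. If $t\ge1$, gate $k$ of level $t$ is on at $x=0$ when $\beta_k^{(t)}=1$, and off there otherwise.*

*Proof.* We first show that parts 1–4 imply part 5. By part 2, no first-layer neuron has switched on or off. By part 3, $E^{(j)}=O(\eta^2)$ for $j\ge t$, and the memory activations have changed by $O(\eta^2)$. Part 1 and Lemma A.2 then show that the decoding neurons are off. They also show that gates of level greater than $t$ have pre-activation at most $-\eta^{3/2}+O(\eta^2)$.

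If $t\ge1$, the pre-activation of gate $k$ of level $t$ at $x=0$ is
$$\kappa\eta\,\omega_t\Phi_k^{(t)}(\beta^{(t-1)})-\eta^{3/2}+O(\eta^2).$$
This is positive when $\beta_k^{(t)}=1$ and negative otherwise. Part 5 follows.

Parts 1–4 are immediate for $t=0$. Assume that they hold for some $t\le T-2$, and consider the next step.

*Part 1.* A neuron that is off at every sample has zero gradient in its incoming weights, bias and output weight. Apply part 5.

*Part 2.* Among second-layer neurons, only gates of level at most $t$ can contribute. Their output weights and pre-activations were initially $O(\eta)$, and they remain so by part 2. Hence every residual equals $-2(1-2\tau)^t+O(\eta^2)$, and every gradient except that of the output bias is $O(\eta)$. Updating the output bias gives the stated formula at time $t+1$.

*Part 3.* The weights into these gates from memory neurons, and from registers of level greater than $t$, started at zero. They are now $O(\eta)$. Multiplying by the output weights shows that the gradients of those first-layer neurons are $O(\eta^2)$.

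*Part 4.* For the same reason, gates of level below $t$ contribute $O(\eta^2)$ to the gradient of a register of level $t$. By part 1, this register feeds exactly one gate of level $t$, with weights $\pm\kappa$. Its two biases therefore move by
$$\pm\frac{4\tau(1-2\tau)^t\kappa\eta}{N}\cdot\#\{n:\text{the register and its gate are on at }X_n\}+O(\eta^2).$$
For register $k$, the count is $\beta_k^{(0)}$ if $t=0$, and $N_0\beta_k^{(t)}$ if $t\ge1$. First-layer weights have no effect at $x=0$, so part 4 holds at time $t+1$. ∎

**The Last Step.** Assume (4). Write $o(1)$ for a quantity that tends to zero when first $\eta\to0$ and then $\kappa\to0$. Both before and after the last step, the register parameters are $o(1)$, as are the output weights of all gates below level $T-1$.

Consider $\theta_{T-1}$. By Lemma A.5, the decoding neurons are off, so the last step leaves them unchanged. The gates of level $T-1$ are off at every $x_a\ne0$, by Lemma A.2(2). At $x=0$, they follow the pattern $\beta^{(T-1)}$ and have activations $o(1)$.

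Up to $o(1)$, the last step therefore makes only the following changes.

- The output bias becomes $b_*=2-2(1-2\tau)^T\le1/2$.
- The bias of memory neuron $i$ increases by
$$\tau\nu\sum_l\frac{\beta^{(T-1)}_{i,l}}{\sqrt L\sqrt{PL}}=\frac{\tau u_i}{\sqrt P}.$$
Its incoming weights do not move, because the contributing samples have $X_n=0$.
- Each gate with $\beta_{i,l}^{(T-1)}=1$ gains $\tau\nu/\sqrt{PL}$ in its bias and $\tau\nu\,z(0)/\sqrt{PL}$ in its weights from the memory neurons.

The vector of memory activations has norm at most $1$ before and after this step. Since $0\le u_i\le1$ and $\nu\le4$, the pre-activation of a gate of level $T-1$ increases by at most $9\tau/\sqrt{PL}+o(1)$.

At $x_a\ne0$, that pre-activation was at most $-10\tau/\sqrt{PL}+o(1)$, so the gate stays off. At $x=0$, these gates contribute at most $9\tau+o(1)$ in total, while $|F(0,u)|\le\tau$.

By Lemmas A.2 and A.4, $|F(x_a,u)-\gamma\mathbf 1_A(a)|\le8\tau/L=\gamma/4$. Consequently,
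$$\begin{aligned}
|f_{\theta_T}(x_a)-b_*-\gamma\mathbf 1_A(a)|&\le\gamma/4+o(1)\qquad(a\in\mathcal A),\\
|f_{\theta_T}(0)-b_*|&\le10\tau+o(1).
\end{aligned}$$

**The Gap.** All these outputs are below $1$, where $\ell(\hat y,2)=\frac32-\hat y$. Also, $\Delta_0+\sum_{a\in\mathcal A}\Delta_a=0$, and so $\sum_{a\in\mathcal A}|\Delta_a|=2Z+\Delta_0$. Thus
$$\begin{aligned}
\operatorname{gap}(\theta_T)&=\sum_{a\in\mathcal A\cup\{0\}}\Delta_a\big(f_{\theta_T}(x_a)-b_*\big)\\
&\ge\frac{\gamma Z}2-11\tau|\Delta_0|-o(1)\\
&\ge\frac{\tau}{\sqrt N}\Big(\frac{\sqrt K}{11264\,q^6}-22\Big)-o(1).
\end{aligned}$$
By assumption, $\sqrt K\ge10^6q^6$. There are finitely many possible samples, so a single choice of $\kappa$ and $\eta$ gives
$$\operatorname{gap}(\theta_T)\ge\frac{\tau}{20000\,q^6}\sqrt{\frac KN}$$
for every sample satisfying (4). Lemma A.3 and $\tau=c_0\rho/q^2$ give the stated bound.

**Smooth Activations.** Convolve ReLU with an even, nonnegative mollifier supported in $(-\eta^2,\eta^2)$. The result equals ReLU outside that interval, differs from it by at most $\eta^2$, and has derivative in $[0,1]$. For small $\eta$, every neuron declared on or off above has pre-activation of magnitude at least $\eta^{3/2}/2$, so these statements are unaffected. For all other neurons, we used only the size of their activations and the bound $\sigma'\in[0,1]$. The same proof therefore applies. ∎

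### A.4 Proof of Corollary 3.7

Let $C$ be the constant in Theorem 3.6. By Bertrand's postulate, for large $p$ there is a prime $q\ge d$ with
$$Cq^{d+8}\le p\le C(2q)^{d+8}.$$
Since $d\ge17$, for large $p$ we have $(10q)^{12}\le(q/2d)^d\le K\le p\le N$. Theorem 3.6 then gives a gap of at least $c_d\,\rho\,q^{d/2-8}/\sqrt N$. The bound follows because
$$\frac{d/2-8}{d+8}=\frac12-\frac{12}{d+8}.$$
For the last assertion, choose $d$ with $12/(d+8)<\min\{\varepsilon,1/2\}$, take $\rho=1$, and let $p=N\to\infty$. ∎
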